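\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\W{\mathcal W}
\def\Cf{\mathcal C_f}
\def\transfer{\textsc{Transfer}\xspace}
\def\shortfirst{\textsc{ShortFirst}\xspace}

\title{Nearly Shortest Paths and Constant-Factor Optimal Makespan\\
for Slightly Separated Labeled Discs in Large Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We route $n$ labeled unit discs in an obstacle-free rectangle. The start
centers are at least $\sigma$ apart, as are the goal centers, for any fixed
$\sigma>2$, and the sides of the rectangle exceed thresholds depending only
on $\sigma$. Let $d_i$ be the start--goal distance of disc $i$ and
$d=\max_i d_i$. For any fixed $\delta\in(0,1]$, we compute in
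$O(n\log^3(n+d))$ time a plan with constant-factor optimal makespan in which
\emph{every} disc travels at most $(1+\delta)d_i+O(1)$ and stays within
constant distance of its goal from time $O(d_i+1)$ on. For large $d$, the
makespan is at most $d/\sqrt\delta$ times a constant depending only on
$\sigma$. We show that this dependence on $\delta$ is optimal in the worst
case.
\end{abstract}

\section{Introduction}
When many robots share a small floor, a plan should finish early, and it
should not send any robot on a long detour. Without assumptions, even deciding
whether a plan exists is PSPACE-hard, both for rectangles in a box \cite{HSS}
and for unit discs in a polygon with holes \cite{Abr}. Efficient algorithms
therefore require some clearance in the start and goal configurations. The
clearance limits the robot density, so one wants strong guarantees from as
little of it as possible.

For the makespan, Demaine et al.\ \cite{DFKMS} and Yu \cite{Yu} obtained
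constant-factor approximations on fully occupied grids. Demaine et al.\ also
treated unit discs in the plane with centers $4$ apart. They showed that $n$
touching discs may need $\Omega(n^{1/4})$ times the largest start--goal
distance. The work closest to the present one is by Chinta, Han, and Yu
\cite{CHY}. For separation above $8/3$, which permits a density of about
$51\%$, they compute a constant-factor time-optimal plan in a $w\times h$
rectangle in $O(w^2h^2)$ time. These methods shuffle all robots within cells
whose size is set by the longest trip. A robot that starts beside its goal is
thus promised no shorter route, and no earlier arrival, than the robot with
the farthest to go.

Travel distance has mostly been studied in total, and separately from time.
Solovey et al.\ \cite{SYZH} reach total length $\mathrm{OPT}+4n$ for unlabeled
discs with separation $4$. For labeled discs, Agarwal et al.\ \cite{AGHT}
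obtain a constant factor when every start and goal lies in an otherwise empty
disc of radius $2$. Farhana, Filtser, and Goldshtein \cite{FFG} allow
separation $2$, with a factor of $O(n)$ in the labeled case. Unlike ours,
these three results permit obstacles, given some clearance from them. Han,
Rodriguez, and Yu \cite{SEAR} obtain constant factors for both time and total
distance, in expectation over random labelings.

We strengthen the main theorem of \cite{CHY}. Let $d_i$ be the start--goal
distance of disc $i$ and $d=\max_i d_i$. Fix $\delta\in(0,1]$ and a separation
$\sigma=2+\varepsilon>2$, which permits densities approaching the packing
limit $\pi/\sqrt{12}\approx90.7\%$. For obstacle-free rectangles with
$w\ge8+12/\varepsilon$ and $h\ge4+4/\varepsilon$, and also for all instances
covered by \cite{CHY}, we construct a single plan with the following
properties (Theorem~\ref{t:main}).
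{\em (i)} Every disc travels at most $(1+\delta)d_i+O(1)$. In particular, the
total length is at most $(1+\delta)\mathrm{OPT}+O(n)$.
{\em (ii)} Every disc stays within distance $O(1)$ of its goal from time
$O(d_i+1)$ on, however long the other trips are.
{\em (iii)} The makespan is $O(d)$. It is also at most
$C_\sigma d/\sqrt\delta+O(1)$, where $C_\sigma$ depends only on $\sigma$.
Given {\em (i)}, the order $d/\sqrt\delta$ cannot be improved
(Theorem~\ref{t:lower}).
{\em (iv)} The plan is computed deterministically in $O(n\log^3(n+d))$ time,
regardless of the area of the workspace.
The hidden constants depend on $\sigma$ and $\delta$ and are very large, so
the contribution is a theoretical one.

Several ingredients come from earlier work. The reduction to a discrete
problem follows the strategy of \cite{CHY,DFKMS}. Making room by rescaling a
configuration appears in \cite{DFKMS,SEAR}, and translating objects in sorted
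order goes back to \cite{GY}. We also use the cycle lemma \cite{DM},
three-phase routing through intermediate destinations \cite{VB}, and routing
by decomposition into bipartite matchings \cite{ACG,Yu}. The new parts are a
system of nearly straight routes with bounded congestion, and an averaging
argument over scales. The latter lets short trips finish first while the other
discs step aside by only a small fraction of their own distances.

\textbf{Organization}. Section~\ref{s:prelim} defines the problem and divides
the workspace into tiles. Section~\ref{s:geom} turns jumps between tiles into
collision-free motions. Section~\ref{s:route} schedules the jumps and proves
the main theorem. Section~\ref{s:lower} gives the lower bounds, and
Section~\ref{s:concl} lists open questions.

\section{Preliminaries}\label{s:prelim}
\subsection{Problem Statement and Conventions}
The workspace $\W$ is a $w\times h$ rectangle, turned so that $w\ge h$. It
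contains $n\ge2$ open unit discs, whose centers range over
$\Cf=[0,w-2]\times[0,h-2]$. We identify a disc with its center. A \emph{plan}
consists of paths $p_i:[0,t_f]\to\Cf$ of speed at most $1$, with $p_i(0)=s_i$,
$p_i(t_f)=g_i$, and $|p_i(t)-p_j(t)|\ge2$ for all $t$ and $i\ne j$. Its
\emph{makespan} is $t_f$. We write $\ell_i$ for the length of $p_i$, and put
$d_i=|s_i-g_i|$ and $d=\max_i d_i$. Every plan has $\ell_i\ge d_i$ and
$t_f\ge d$.

Fix $\sigma>2$ and $0<\delta\le1$, and let $\lambda=2/\sigma<1$. We assume
\begin{equation}\label{e:sep}
|s_i-s_j|\ge\sigma,\qquad |g_i-g_j|\ge\sigma\qquad(i\ne j).
\end{equation}
Nothing is assumed about distances between starts and goals. We call $\W$
\emph{admissible} if one of the following holds.
\begin{enumerate}
\item[(W1)] $(1-\lambda)(w-2)\ge6$ and $(1-\lambda)(h-2)\ge2$.
\item[(W2)] $\sigma=8/3$, $w\ge26$, and $h\ge4\sqrt3+2$.
\end{enumerate}
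Condition (W1) is the one quoted in the introduction. Condition (W2) adds the
narrowest corridors allowed in \cite{CHY}.

Constants in $O(\cdot)$ may depend on $\sigma$ and $\delta$, and those in
$O_\sigma(\cdot)$ only on $\sigma$. The letter $c$ denotes absolute constants.
Running times refer to a real RAM with floor and square root. We use two
classical results.

\emph{Oler's inequality} \cite{Oler}. A compact convex set of area $A$ and
perimeter $P$ contains at most $2A/\sqrt3+P/2+1$ points with mutual distances
at least $1$.

\emph{K\"onig's theorem}. The edges of a bipartite multigraph with degrees at
most $k$ can be colored with $k$ colors so that each color class is a
matching. For bounded $k$, this takes linear time \cite{COS}.

\subsection{Tiles, Lanes, and Slots}\label{s:tiles}
The construction uses a constant $G\ge4$ depending only on $\sigma$. For each
integer $r\ge1$, it also uses a constant
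$L(r)\ge\max\{100rG,\,10/(1-\lambda)\}$ depending only on $\sigma$ and $r$.
Both are fixed in Lemma~\ref{l:slots}. Let
$r_\delta=\lceil4/\sqrt\delta\rceil$. Set $r=r_\delta$ if
$h-2\ge r_\delta L(r_\delta)$, and $r=1$ otherwise. Thus $h=O(1)$ when $r=1$.
Write $L=L(r)$. Until Theorem~\ref{t:main}, we assume $w-2\ge L$.

\paragraph{Tiles.}
Cut $\Cf$ into congruent $a\times b$ \emph{tiles} with $a,b\in[L,2L]$, so that
the numbers of rows and columns are multiples of $r$. This is possible unless
$h-2<L$. In that case $r=1$, we call $\W$ a \emph{corridor}, and we use one
row of tiles with $a\in[L,2L]$ and $b=h-2$. A point on a cut is assigned to
the column on its right and the row above it.

Tiles are indexed by integer vectors, and $\|\cdot\|$ is the maximum norm on
indices. Let $\hat s_i$ and $\hat g_i$ be the tiles of $s_i$ and $g_i$. Put
$D_i=\|\hat g_i-\hat s_i\|$ and $\Lambda z=(az_1,bz_2)$. Tiles have diameter
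at most $3L$, so for any difference $z$ of two indices and any disc $i$,
\begin{equation}\label{e:metric}
L\|z\|\le|\Lambda z|\le3L\|z\|,\qquad
LD_i\le|\Lambda(\hat g_i-\hat s_i)|\le d_i+3L.
\end{equation}
By Oler's inequality, a tile contains at most $M$ starts and at most $M$
goals, where
\[
M=\Big\lfloor\frac{\lambda^2ab}{2\sqrt3}+\frac{\lambda(a+b)}2+1\Big\rfloor .
\]
Let $b'=b$ in a corridor and $b'=b-2$ otherwise, so that $b'\ge2$. In the
local coordinates of a tile, its \emph{yard} is $[0,a-10]\times[0,b']$ and its
\emph{work box} is $[0,a-2]\times[0,b']$. Distinct work boxes are at least $2$
apart.

\paragraph{Lanes.}
The \emph{directions} are the $8r$ integer vectors $u$ with $\|u\|=r$. Let
$\nu_u$ be a unit normal of $\Lambda u$ with nonpositive second coordinate. A
\emph{layout} for $u$ consists of lanes and stops. The \emph{lanes} are lines
parallel to $\Lambda u$ and at least $4$ apart. The \emph{stops} are numbered
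points on the lanes, placed identically in every yard, and two stops on one
lane are at least $6$ apart. Each stop $p$ has an \emph{exit}, the segment
from $p$ to $p+2\nu_u$, which lies in the yard. We use two layouts per
direction. In a corridor, we define them only for $u=\pm(1,0)$.

The \emph{narrow} layout has one stop per tile, at $(a-12,b')$. In a corridor,
its only lane is the line through these stops. Otherwise, extend the stops to
a translate of $\Lambda\mathbb Z^2$ and draw a lane through each of its
points. These lanes are equally spaced, with spacing at least
$ab/|\Lambda u|\ge L/(2r)\ge G$.

The \emph{wide} layout has $B$ stops per tile. If $r=1$, it equals the narrow
layout and $B=1$. If $r>1$, divide the gaps between the narrow lanes equally
to get lanes with spacing in $[G,2G]$. Consider the square of side $L/4$ that
is centered in the tile and aligned with these lanes. At least $L/(16G)$ lanes
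cross it, and each has room inside it for at least $L/24$ stops at spacing
$6$. We keep $B=\lfloor L^2/(400G)\rfloor$ of these stops.

\paragraph{Slots.}
Discs wait on \emph{slots}. The slots of a tile are points of
$[0,a-16]\times[0,b'-2]$ that are at least $2$ from each other and from the
narrow lanes of all directions. A slot is \emph{clear} of a layout if it is at
least $2$ from all lanes and exits of that layout. Narrow exits have local
abscissae at least $a-14$, so every slot is clear of every narrow layout.

\begin{lemma}\label{l:slots}
The constants $G$ and $L(r)$ and the slots can be chosen so that, for each
layout, every tile has at least $M+14B$ slots clear of it. Moreover,
$M/B=O_\sigma(1)$.
\end{lemma}
\begin{proof}
A triangular lattice of side $2$ has at least $(a-17)(b'-2)/(2\sqrt3)$ points
in $[0,a-16]\times[0,b'-2]$.

Suppose $\W$ is not a corridor. At most $cr^2$ narrow lanes pass within
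distance $2$ of a tile. At most $cL/G$ lanes of a given wide layout pass
within distance $4$ of it. Any line is within distance $4$ of at most $cL$ of
the lattice points. Deleting the points too close to narrow lanes gives the
slots. For each layout, the number of clear slots minus $M+14B$ is at least
\[
\frac{(1-\lambda^2)L^2}{2\sqrt3}-\frac{cL^2}{G}-cr^2L .
\]
This is positive if we first choose $G$ large in terms of $\sigma$, and then
$L$ large in terms of $\sigma$ and $r$.

In a corridor, $B=1$ and no point has to be deleted. Suppose (W1) holds, so
that $2\le(1-\lambda)b$. Then
\[
(1-\lambda^2)b-2-\sqrt3\lambda\ge\kappa b,\qquad
\kappa=\lambda(1-\lambda)(1-\sqrt3/2)>0 .
\]
The number of slots therefore exceeds $M$ by at least
$(\kappa a-19)b/(2\sqrt3)-1$, which is at least $14$ for large $L$.

If only (W2) holds, then $4\sqrt3\le b<8$ and $M\le1.675a+4$. Here we use
columns of three slots at horizontal spacing $1.78$, with ordinates
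alternately $\{0,2,4\}$ and $\{0.92,2.92,4.92\}$. This is valid because
$1.78^2+0.92^2>4$ and $4.92<b-2$. It gives at least $1.685(a-16)$ slots, which
suffices for large $L$.

Finally, if $r>1$ then $M\le2L^2$ and $B\ge L^2/(800G)$. If $r=1$, then $L$
depends only on $\sigma$, so $M=O_\sigma(1)$.
\end{proof}

\section{Reducing Continuous Routing to Jumps between Tiles with Additive Loss}
\label{s:geom}
In a \emph{step}, all discs move simultaneously, each with constant velocity.
We first show that a margin of constant width suffices to rearrange any
packing of a box.

\begin{lemma}\label{l:box}
Consider two collision-free configurations of $m$ labeled discs in
$[0,A]\times[0,A']$, where $A'\ge2$. One can be moved to the other in $O(m^2)$
collision-free steps inside $[0,A+6]\times[0,A']$.
\end{lemma}
\begin{proof}
Suppose two collision-free configurations give each disc the same ordinate,
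and admit the same weak left-to-right order. Under linear interpolation, each
horizontal distance stays between its two end values, so no collision occurs.
Call this step a \emph{slide}.

Number the discs by initial abscissa. Let $q_1,\dots,q_m$ be the target
positions, also ordered by abscissa. We first move disc $j$ to $q_j$ for all
$j$. For $j<m$, let $\alpha_j$ be the initial horizontal gap between discs $j$
and $j+1$, and let $\beta_j$ be that between $q_j$ and $q_{j+1}$. Choose
$\alpha_m,\beta_m\ge0$ so that $\sum_j\alpha_j=\sum_j\beta_j=A$. List the
indices cyclically, beginning with the index $j_0$ that follows a maximum
prefix sum of $\beta_j-\alpha_j$. Every initial segment $I$ of this list has
$\sum_{j\in I}(\beta_j-\alpha_j)\le0$, that is,
\begin{equation}\label{e:cycle}
\sum_{j\in I}\beta_j+\sum_{j\notin I}\alpha_j\le A .
\end{equation}

Let $J$ be a set of at most three gaps that includes every gap between a disc
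in $I$ and a disc outside $I$. Define a configuration $Z(I,J)$ as follows.
Disc $1$ has abscissa $0$. Disc $j$ has the ordinate of $q_j$ if $j\in I$, and
its initial ordinate otherwise. Gap $j$ has width $\beta_j$ if $j\in I$ and
$\alpha_j$ otherwise, plus $2$ if it belongs to $J$. Any two discs either have
a gap of $J$ between them, or have their initial or their target relative
position. So $Z(I,J)$ is collision-free, and by \eqref{e:cycle} its width is
at most $A+6$.

Start with $I=\emptyset$. To add the next index $j$, let $J$ consist of the
gap before disc $j_0$ and the two gaps beside disc $j$, where these exist.
This $J$ is valid for both $I$ and $I\cup\{j\}$. Slide to $Z(I,J)$. Disc $j$
is now horizontally at least $2$ from all others, so it can move vertically to
the ordinate of $q_j$. Then slide to $Z(I\cup\{j\},J)$. After all indices have
been added, one more slide reaches $q_1,\dots,q_m$.

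To correct the labels by bubble sort, it suffices to exchange the discs at
$q_j$ and $q_{j+1}$. Slide them right by $2$ and $4$, respectively, and slide
all later discs right by $6$. Their abscissae $x<x'$ now differ by at least
$2$, and all other abscissae are at least $2$ from $[x,x']$. Move one of the
two to the bottom of the box and the other to the top. Exchange their
abscissae, which is safe since $A'\ge2$. Move each vertically to the other's
former ordinate, and slide back.
\end{proof}

A yard holds $O(1)$ discs. Applying Lemma~\ref{l:box} in all work boxes at
once, we can therefore \emph{rearrange} all yards arbitrarily. This costs
$O(1)$ steps and $O(1)$ time, and $O(1)$ length and computation per disc.

A rearrangement can also leave the leftmost discs untouched. Suppose some
discs of a yard keep their positions and have abscissae at most $x_0$, while
the others have abscissae at least $x_0$ both before and after. Translate the
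others right by $2$, apply Lemma~\ref{l:box} to them in
$[x_0+2,a-8]\times[0,b']$, and translate them back. Both translations are
slides, and the whole motion stays in the work box.

A \emph{placement} $\pi$ assigns a tile $\pi(i)$ to every disc. The
\emph{load} of a tile is the number of discs assigned to it. Our algorithm
will declare certain discs \emph{settled}, after which they never change
tiles. Fix a left-to-right order of the slots. The discs are \emph{parked
according to $\pi$} if each disc $i$ is on a slot of $\pi(i)$, and the settled
discs of each tile occupy its first slots. By the previous paragraph, the
unsettled discs of a tile can be rearranged among the remaining slots and the
narrow stop and exits \emph{without moving any settled disc}.

\begin{proposition}\label{p:park}
The start configuration can be moved to any configuration parked according to
$i\mapsto\hat s_i$ in $O(1)$ steps, with no disc leaving its tile. The same
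holds for the goal configuration and $i\mapsto\hat g_i$.
\end{proposition}
\begin{proof}
In one step, shrink every tile affinely onto its yard. Let $x_Q$ be the left
end of the column containing abscissa $x$. At parameter $t\in[0,1]$, this
abscissa has become $(1-10t/a)x+(10t/a)x_Q$. Since $x_Q$ is nondecreasing in
$x$, every horizontal distance keeps at least a fraction $1-10/L\ge\lambda$ of
its value. The same holds vertically. By \eqref{e:sep}, all distances remain
at least $\lambda\sigma=2$. Now rearrange the yards.
\end{proof}

A \emph{jump} takes a disc from a tile $P$ to another tile $Q$ and has length
$|\Lambda(Q-P)|$. A \emph{round} in direction $u$ is a set of jumps with
distinct origins and distinct destinations, in which every $Q-P$ is a positive
real multiple of $u$. A \emph{$k$-fold round} is a union of at most $k$ rounds
in one direction on disjoint sets of discs.

\begin{lemma}\label{l:round}
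Let $k\in\{1,B\}$, and consider a $k$-fold round with loads at most $M+14B$
before and after it. If the discs are parked, the round can be executed so
that they end up parked. The time taken is at most the length of the longest
jump plus $O(1)$. Each disc travels the length of its jump, if it has one,
plus $O(1)$, in $O(1)$ constant-velocity pieces. If $k=1$, no settled disc
moves.
\end{lemma}
\begin{proof}
Use the narrow layout if $k=1$ and the wide layout otherwise. Rearrange each
yard so that the disc departing in the $j$-th round is on the $j$-th stop, and
all discs that do not jump are on clear slots. The $j$-th stop of its
destination lies on the same lane. All jumping discs start together and drive
at unit speed. On reaching the $j$-th stop of its destination, a disc turns
into the exit and waits at its end. When all have arrived, rearrange the yards
to park the discs. For $k=1$, neither rearrangement needs to move a settled
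disc.

The motion stays in $\Cf$ by convexity, and it avoids the discs on clear
slots. A jumping disc is always offset from its lane by $t\nu_u$ with
$0\le t\le2$. Hence discs of different lanes stay at least $2$ apart.

Consider two discs of the same lane. While both drive, their distance is
constant and at least $6$. If both have turned off, they use different stops
and are again at least $6$ apart. Suppose exactly one has turned off. For the
first two time units after its turn, their distance along the lane is at least
$4$. Afterwards, it is at distance $2$ from the lane.
\end{proof}

\section{Nearly Shortest Routes with Constant-Factor Time Optimality}
\label{s:route}
\subsection{Moving between Two Placements}
Let $u,v$ be consecutive directions in angular order. Up to symmetry,
$u=(r,j)$ and $v=(r,j+1)$. They lie in a common closed quadrant, and they
generate a lattice containing $r\mathbb Z^2$. So every $z\in r\mathbb Z^2$ in
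their cone equals $\alpha u+\beta v$ with integers $\alpha,\beta\ge0$. For each
integer $t\in[0,\alpha]$, there is a route
\begin{equation}\label{e:route}
P\ \to\ X_t=P+tu\ \to\ Y_t=X_t+\beta v\ \to\ P+z,
\end{equation}
in which jumps of length zero are omitted. The route is monotone in both
coordinates. It therefore stays in the tile grid, uses only horizontal jumps
in a corridor, and has no jump longer than $|\Lambda z|$. Its total length is
at most
\begin{equation}\label{e:stretch}
(1+\delta/7)\,|\Lambda z|+O(1).
\end{equation}
Indeed, for $r=1$, monotonicity gives the bound $|\Lambda z|+h$, and $h=O(1)$.
For $r=r_\delta$, the angle between $\Lambda u$ and $\Lambda v$ is at most
$2/r\le\sqrt\delta/2$. Projecting onto $\Lambda z$ bounds the length by
$|\Lambda z|/\cos(\sqrt\delta/2)\le|\Lambda z|/(1-\delta/8)
\le(1+\delta/7)|\Lambda z|$.

The freedom in $t$ lets us keep the corners from piling up.

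\begin{lemma}\label{l:corner}
Consider at most $n$ trips with distinct origins and distinct destinations,
whose displacements lie in $r\mathbb Z^2$ and in the cone of $u,v$. Routes
\eqref{e:route} can be chosen so that each tile is the first corner of at most
four trips and the second corner of at most four trips. The choice takes
$O(\log n\log(2+\alpha))$ time per trip.
\end{lemma}
\begin{proof}
Process the trips in order of nondecreasing $\alpha$. For the current trip,
from $P$ to $Q$, let $f(t)$ be the number of earlier trips with first corner
$X_t$, plus the number with second corner $Y_t$.

An earlier trip has coefficient at most $\alpha$. If its first corner is one
of the $X_t$, its origin is therefore $P+ju$ for an integer $j$ with
$0<|j|\le\alpha$. If its second corner is one of the $Y_t$, its destination is
$Q+ju$ for such a $j$. Origins are distinct and so are destinations, which
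gives $\sum_{t=0}^{\alpha}f(t)\le4\alpha$. The average of $f$ is less than
$4$, and we choose $t$ with $f(t)\le3$.

To find it, repeatedly bisect the range of $t$ and keep the part with the
smaller average. Store the first and the second corners in two balanced search
trees, ordered by class modulo $\mathbb Zu$ and then along $u$. Each average
then comes from two range counts, in $O(\log n)$ time.
\end{proof}

The next lemma describes our routing procedure, which we call \transfer.

\begin{lemma}\label{l:transfer}
Let $k\in\{1,B\}$. Let $\pi,\pi'$ be placements with loads at most $M+2$ that
agree on settled discs. Put $\Delta_i=|\Lambda(\pi'(i)-\pi(i))|$ and
$\Delta=\max_i\Delta_i$. Discs parked according to $\pi$ can be parked
according to $\pi'$ within time
\[
96r\,\lceil(M+2)/k\rceil\,\Delta+O(1).
\]
Disc $i$ travels at most $(1+\delta/7)\Delta_i+O(1)$, in $O(1)$ pieces. If
$k=1$, no settled disc moves. The computation takes
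$O(n\log n\log(2+\Delta))$ time.
\end{lemma}
\begin{proof}
\emph{Forming waves.} Build a bipartite multigraph on left and right copies of
the tiles involved. It has an edge from $\pi(i)$ to $\pi'(i)$ for each disc
that changes tiles. Add dummy edges between the two copies of each tile until
the larger of their degrees is $M+2$. Color the edges with $M+2$ colors by
K\"onig's theorem.

Suppose the discs are delivered one color at a time. If a tile has at least as
many departures as arrivals, its left copy meets every color. A color that
brings a disc to this tile is not on one of its dummy edges, so it also takes
a disc away. The load of this tile never increases. Symmetrically, the load of
any other tile never decreases, and so never exceeds its final value. Thus all
loads are at most $M+2$ after each color.

Group consecutive colors, at most $k$ at a time, into $\lceil(M+2)/k\rceil$
\emph{waves}. We deliver the waves in turn. In one wave, each tile sends at
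most $k$ discs and receives at most $k$ discs.

\emph{Aligning a wave.} Partition the tile grid into $r\times r$ blocks. Join
the origin block of each disc of the wave to its destination block. This
bipartite multigraph has degrees at most $r^2k$. Color its edges by K\"onig's
theorem with pairs $(\rho,j)$, where $\rho$ is a position within a block and
$1\le j\le k$. For a disc going from $P$ to $Q$ with color $(\rho,j)$, let
$P'$ and $Q'$ be the tiles at position $\rho$ in the blocks of $P$ and $Q$.
Then $Q'-P'\in r\mathbb Z^2$. Discs with the same $j$ have distinct tiles $P'$
and distinct tiles $Q'$. The wave performs all moves $P\to P'$, then all moves
$P'\to Q'$, and then all moves $Q'\to Q$.

For the moves $P\to P'$, group the discs by their color in the first coloring
and by their displacement. There are $O(1)$ groups. Each group in turn moves
by one horizontal and one vertical $1$-fold round. The moves $Q'\to Q$ are
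handled in the same way. All these jumps have length $O(1)$.

\emph{The long moves.} Assign each displacement $Q'-P'$ to one of the $8r$
cones containing it, and treat the cones in turn. For the cone of $u,v$ and
each $j$, choose routes by Lemma~\ref{l:corner}. By K\"onig's theorem, the
first jumps split into four rounds, as do the second jumps and the third
jumps. The directions of these twelve rounds do not depend on $j$, so we run
them for all $j$ together as twelve $k$-fold rounds. A wave thus needs $96r$
such rounds, with jumps of length at most $\Delta+O(1)$.

\emph{Loads.} A tile holds at most $M+2$ discs when a wave begins. During the
wave, it serves as $P'$, $Q'$, or $Q$ for at most $3k$ discs. It is a corner
for at most $8k$ discs of the current cone, and for at most one disc of the
current group of short moves. Its load stays at most $M+3+11k\le M+14B$.
Lemma~\ref{l:round} therefore applies to all the rounds, of which there are
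$O(1)$. Together with \eqref{e:stretch}, this gives the bounds on time, length,
and pieces.

We store only the tiles in use, in a search tree. The computation is then
dominated by Lemma~\ref{l:corner}.
\end{proof}

\subsection{Serving Short Trips First}
A disc with a short trip may find its goal tile filled with discs that have
not yet left. These discs must step aside, at little cost compared with their
own trips. We begin with a single threshold between short and long trips.

\begin{lemma}\label{l:threshold}
For every integer $R\ge1$, a placement with loads at most $M+1$ and the
following properties can be computed in $O(n\log n)$ time. Each disc with
$D_i\le R$ is in $\hat g_i$. Each other disc is in a tile $Q$ with
$\|Q-\hat s_i\|\le8MR$.
\end{lemma}
\begin{proof}
Call disc $i$ short if $D_i\le R$, and long otherwise. Cut the columns into
intervals of between $4MR$ and $8MR$ columns, making no cut if there are fewer
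than $4MR$. Do the same with the rows. Consider one of the resulting regions,
and let it have $T$ tiles.

A short disc that ends in the region but starts outside it ends in one of the
$R$ columns or rows next to a cut. There are at most $4RT/(4MR)=T/M$ such
tiles, and hence at most $T$ such discs. At most $MT$ discs start in the
region. The short discs ending in it and the long discs starting in it
therefore number at most $(M+1)T$ together.

Put the short discs in their goal tiles, which gives loads at most $M$. Then
scan the tiles of each region, filling them to load $M+1$ with the long discs
that start in the region, until these run out. Every tile scanned ends up
nonempty, so at most $n$ tiles are scanned overall.
\end{proof}

For discs with $D_i$ only slightly above $R$, the displacement $8MR$ is too
large. However, a given disc is in this situation for only one of many widely
spaced thresholds, so we can average the difficulty away. Put
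\[
\gamma=\delta/36,\qquad H=\lceil8M/\gamma\rceil,\qquad K=H^M\ge M+2 .
\]

\begin{lemma}\label{l:average}
For every integer $k\ge1$, a placement $\pi_k$ with loads at most $M+2$ can be
computed in $O(n\log n)$ time such that each disc satisfies exactly one of the
following.
\begin{enumerate}[(a)]
\item $\pi_k(i)=\hat g_i$ and $D_i\le K^k$.
\item $D_i>K^{k-1}$ and $\|\pi_k(i)-\hat s_i\|\le\gamma\min\{D_i,K^k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\gamma<1$, condition (b) implies $\pi_k(i)\ne\hat g_i$. So the two
conditions exclude each other.

For each of the $M$ integers $j$ with $(k-1)M\le j<kM$, apply
Lemma~\ref{l:threshold} with $R=H^j$. Modify the result by returning every
disc with $H^j<D_i\le H^{j+1}$ to its start tile. This gives each disc $M$
candidate tiles, counted with multiplicity. If $D_i\le H^j$, the $j$-th
candidate satisfies (a). A returned disc satisfies (b). If $D_i>H^{j+1}$, then
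(b) holds as well, because
\[
8MH^j\le\gamma H^{j+1}\le\gamma\min\{D_i,K^k\}.
\]

Each disc is returned for at most one $j$, and a tile contains at most $M$
starts. Hence a tile occurs as a candidate at most $M(M+1)+M=M(M+2)$ times.
Form the bipartite multigraph joining each disc to its candidates, and split
each tile into $M+2$ copies of degree at most $M$. Color the edges with $M$
colors by K\"onig's theorem. Every disc has degree exactly $M$, so the first
color selects one candidate for every disc. It selects each tile at most $M+2$
times.
\end{proof}

\subsection{The Complete Algorithm}
Let $\pi_0(i)=\hat s_i$ and $D=\max_iD_i$. Let $N$ be the least positive
integer with $K^{N-1}\ge D$. No disc satisfies (b) for $k=N$, so
$\pi_N(i)=\hat g_i$ for all $i$. Also, if $\pi_k(i)=\hat g_i$ for some
$k\ge0$, then $D_i\le K^k$. Condition (b) then fails at all later indices, so
disc $i$ remains assigned to $\hat g_i$. The algorithm \shortfirst is as
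follows.
\begin{enumerate}
\item Declare the discs with $D_i=0$ settled. Park all discs according to
$\pi_0$ by Proposition~\ref{p:park}.
\item In \emph{stage} $k=1,\dots,N$, run \transfer from $\pi_{k-1}$ to
$\pi_k$. Use $1$-fold rounds if $k\le N-3$, and $B$-fold rounds otherwise.
Then move the unsettled discs with $\pi_k(i)=\hat g_i$ to the slots that
follow the settled ones, and declare them settled. This rearrangement moves no
previously settled disc.
\item Move to the goal configuration by reversing Proposition~\ref{p:park}.
\end{enumerate}
Narrow lanes never disturb settled discs, but they carry little traffic. We
therefore switch to wide lanes for the last three stages, which dominate the
makespan.

\begin{theorem}\label{t:main}
Let $\sigma>2$ and $0<\delta\le1$. There are constants $C=C(\sigma,\delta)$ and
$C_\sigma$, the latter independent of $\delta$, with the following property.
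For $n$ labeled unit discs that satisfy \eqref{e:sep} in an admissible
obstacle-free rectangle, a collision-free plan can be computed
deterministically in $O(n\log^3(n+d))$ time such that
\begin{enumerate}[(i)]
\item each disc $i$ travels at most $(1+\delta)d_i+C$, in $O(\log(2+d_i))$
constant-velocity pieces;
\item each disc $i$ is within distance $C$ of $g_i$ at all times
$t\ge C(d_i+1)$;
\item the makespan is at most $\min\{Cd,\ C_\sigma d/\sqrt\delta+C\}$, and in
particular at most $C$ times the optimum.
\end{enumerate}
\end{theorem}
\begin{proof}
If $d\le(\sigma-2)/2$, move every disc straight to its goal in time $d$. All
distances stay at least $\sigma-2d\ge2$. We may thus assume $d>(\sigma-2)/2$,
so that an additive $O(1)$ in the makespan is also $O(d)$.

If $w-2<L$, then $n=O(1)$. Multiplying all abscissae by $\lambda$ is a
collision-free step, from the starts and from the goals. By admissibility, it
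frees a margin of width $(1-\lambda)(w-2)\ge6$. Lemma~\ref{l:box} then gives a
plan with $O(1)$ steps, which satisfies (i)--(iii).

In all other cases, run \shortfirst. Let $k_i$ be the least $k\ge0$ with
$\pi_k(i)=\hat g_i$. If $k_i\ge2$, then (b) holds at index $k_i-1$, so
$K^{k_i-2}<D_i$. By \eqref{e:metric},
\begin{equation}\label{e:ki}
K^{k_i}=O(d_i+1),\qquad k_i=O(\log(2+d_i)).
\end{equation}
Similarly, $K^{N-2}<D$ if $N\ge2$, and $N=O(\log(2+d))$.

\emph{Lengths.} Condition (b) holds for $1\le k<k_i$. The bounds $\gamma K^k$
for $k\le k_i-2$ sum to at most $2\gamma D_i$, and the bound for $k=k_i-1$ is
at most $\gamma D_i$. Hence $\sum_{k<k_i}\|\pi_k(i)-\hat s_i\|\le3\gamma D_i$.
The triangle inequality and \eqref{e:metric} give
\[
\sum_{k=1}^{k_i}|\Lambda(\pi_k(i)-\pi_{k-1}(i))|
\le|\Lambda(\hat g_i-\hat s_i)|+18\gamma LD_i
\le(1+\delta/2)(d_i+3L).
\]
Once disc $i$ is settled, it moves only in the last three stages and in the
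final unparking. These add $O(1)$ length and $O(1)$ pieces. By
Lemma~\ref{l:transfer}, its path has $O(k_i+1)$ pieces, and
\[
\ell_i\le(1+\delta/7)(1+\delta/2)d_i+O(k_i+1)
\le(1+5\delta/7)d_i+O(\log(2+d_i)).
\]
The last term is at most $2\delta d_i/7+O(1)$, which proves (i).

\emph{Arrival times.} Both $\pi_{k-1}(i)$ and $\pi_k(i)$ are within
$\min\{D,K^k\}$ of $\hat s_i$. In stage $k$ we therefore have
\begin{equation}\label{e:Delta}
\Delta\le6L\min\{D,K^k\},
\end{equation}
and the stage lasts $O(K^k)$. Summing the geometric series and using
\eqref{e:ki}, disc $i$ is settled by time $O(d_i+1)$. From then on it stays in
its goal tile, whose diameter is at most $3L$. This proves (ii).

\emph{Makespan.} By Lemma~\ref{l:transfer} and \eqref{e:Delta}, the stages
$k\le N-3$, if there are any, take total time at most
\[
cr(M+2)LK^{N-3}+O(N)\le crLD+O(N).
\]
Here we used $M+2\le K$ and $K^{N-2}<D$. Since $M/B=O_\sigma(1)$, each of the
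at most three remaining stages takes $O_\sigma(rLD)+O(1)$. Now
$r\le5/\sqrt\delta$ and $LD\le d+3L$, and the term $O(N)$ is at most $d+O(1)$.
The makespan is thus $O_\sigma(d/\sqrt\delta)+O(1)$, which proves (iii).

\emph{Running time.} By Lemmas~\ref{l:transfer} and~\ref{l:average}, each of
the $N$ stages is computed in $O(n\log n\log(2+d))$ time. Parking and
unparking take $O(n\log n)$ time.
\end{proof}

Theorem~\ref{t:main} extends to the whole setting of \cite{CHY}. That setting
has separation above $8/3$ and sides $4n_1+2$ and $4n_2/\sqrt3+2$, for
integers $n_1\ge2$ and $n_2\ge3$. Such a rectangle satisfies (W2) unless both
sides are below $26$. In the finitely many remaining rectangles, the algorithm
of \cite{CHY} returns a plan with a bounded number of steps. That plan
satisfies (i)--(iii) when $d>1/3$, and straight motion does so when $d\le1/3$.

\section{A Matching Lower Bound on the Time Cost of Short Paths}
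\label{s:lower}
Keeping every path nearly straight can force many discs through a narrow
window. This determines the dependence on $\delta$ in
Theorem~\ref{t:main}(iii).

\begin{theorem}\label{t:lower}
Let $\sigma>2$, $0<\delta\le1$, and $C\ge0$. There are instances that satisfy
\eqref{e:sep} in admissible rectangles, with arbitrarily large $d$, on which
every plan with $\ell_i\le(1+\delta)d_i+C$ for all $i$ has makespan at least
\[
\frac{d}{255\,\sigma^2\sqrt\delta}-1 .
\]
\end{theorem}
\begin{proof}
Put the origin at the center of a large square workspace, and let $R$ be a
large multiple of $\sigma$. The starts are the points of $\sigma\mathbb Z^2$
in $[-2R,-R]\times[0,R]$, and $g_i=-s_i$. Then $d=2\sqrt5R$ and
$n\ge d^2/(20\sigma^2)$. Put $e=2\delta d\le2d$. For large $R$, we have
$de\ge1$ and $\ell_i\le d_i+e$ for all $i$.

The path of disc $i$ lies in the ellipse with foci $\pm s_i$ and major axis of
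length $d_i+e$. Its semi-minor axis is
$\sqrt{d_ie/2+e^2/4}\le\sqrt{de}$. The path meets the line $x=0$ at some point
$(0,y)$. The major axis has slope at most $1$ in absolute value, so this point
is at least $|y|/\sqrt2$ from it. Every disc thus visits the segment
$\{0\}\times[-\sqrt{2de},\sqrt{2de}]$.

The centers that visit this segment during $[t,t+1]$ are within distance $1$
of it at time $t$. Their discs then lie in a rectangle of area
$4(2\sqrt{2de}+4)$, so there are at most $9\sqrt{de}$ of them. Consequently
$9\sqrt{de}\,(t_f+1)\ge d^2/(20\sigma^2)$. Substituting $e=2\delta d$ gives
the bound.
\end{proof}

By Theorem~\ref{t:main} with $\delta=1$, the same instances have optimal
makespan $O_\sigma(d)$. For fixed $\sigma$ and large $d$, the worst-case
slowdown caused by requirement (i) is therefore $\Theta(\delta^{-1/2})$. In
particular, no constant-factor makespan guarantee is possible with $\delta=0$.
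The additive term in (i) and the tolerance in (ii) are needed as well.

\begin{proposition}
For $2<\sigma<4$, there are instances that satisfy \eqref{e:sep} in admissible
rectangles, with arbitrarily large $d$, on which every plan has the following
property. Some disc with $d_i=0$ is at least $2-\sigma/2$ from its goal at
some time $t\ge d/2$.
\end{proposition}
\begin{proof}
Let $h-2$ be a large multiple of $\sigma$. Place discs with $s_i=g_i$ at
spacing $\sigma$ along a vertical line, from the bottom of $\Cf$ to the top.
One more disc starts $d/2$ to the left of this line and has its goal at the
same height, $d/2$ to the right. It reaches the line at a time $t\ge d/2$. It
is then within $\sigma/2$ of the goal of one of the other discs, which must be
at least $2-\sigma/2$ from that goal.
\end{proof}

\section{Conclusion and Future Work}\label{s:concl}
In a sufficiently large obstacle-free rectangle, any fixed positive clearance
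lets labeled discs be routed with constant-factor optimal makespan while each
disc travels at most $(1+\delta)d_i+O(1)$. The same plan brings each disc near
its goal in time $O(d_i+1)$, and it is computed in near-linear time. The
worst-case dependence of the makespan on $\delta$ is tight up to a factor
depending on the separation.

The constant in the individual arrival times comes from
Lemma~\ref{l:average} and is exponential in the number of discs per tile. We
do not know whether it can be reduced to $O_\sigma(\delta^{-1/2})$ for long
trips. It also remains open how far the guarantees extend to workspaces with
obstacles, and whether constants small enough for practice can be achieved.

\begin{thebibliography}{99}
\bibitem{HSS} J.~E. Hopcroft, J.~T. Schwartz, and M.~Sharir, ``On the
complexity of motion planning for multiple independent objects;
PSPACE-hardness of the warehouseman's problem,'' \emph{Int. J. Robotics
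Research}, vol.~3, no.~4, 1984.

\bibitem{Abr} M.~Abrahamsen, K.~Buchin, M.~Buchin, L.~Kleist, M.~L\"offler,
L.~Schlipf, A.~Schulz, and J.~Stade, ``Reconfiguration of unit squares and
disks: PSPACE-hardness in simple settings,'' arXiv:2412.21017.

\bibitem{DFKMS} E.~D. Demaine, S.~P. Fekete, P.~Keldenich, H.~Meijer, and
C.~Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled
robots with bounded stretch,'' \emph{SIAM J. Comput.}, vol.~48, no.~6, 2019.

\bibitem{Yu} J.~Yu, ``Constant factor time optimal multi-robot routing on
high-dimensional grids,'' in \emph{Robotics: Science and Systems}, 2018.
arXiv:1801.10465.

\bibitem{CHY} R.~Chinta, S.~D. Han, and J.~Yu, ``Coordinating the motion of
labeled discs with optimality guarantees under extreme density,'' in
\emph{Algorithmic Foundations of Robotics XIII}, Springer, 2020.
arXiv:1807.03347.

\bibitem{SYZH} K.~Solovey, J.~Yu, O.~Zamir, and D.~Halperin, ``Motion planning
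for unlabeled discs with optimality guarantees,'' in \emph{Robotics: Science
and Systems}, 2015.

\bibitem{AGHT} P.~K. Agarwal, T.~Geft, D.~Halperin, and E.~Taylor,
``Multi-robot motion planning for unit discs with revolving areas,''
arXiv:2210.00123.

\bibitem{FFG} T.~Farhana, O.~Filtser, and S.~Goldshtein, ``Unlabeled
multi-robot motion planning with improved separation trade-offs,''
arXiv:2603.19502. Shorter version in \emph{Proc. SoCG}, 2026.

\bibitem{SEAR} S.~D. Han, E.~J. Rodriguez, and J.~Yu, ``SEAR: A
polynomial-time multi-robot path planning algorithm with expected
constant-factor optimality guarantee,'' in \emph{Proc. IROS}, 2018.

\bibitem{GY} L.~J. Guibas and F.~F. Yao, ``On translating a set of
rectangles,'' in \emph{Proc. STOC}, 1980.

\bibitem{DM} A.~Dvoretzky and T.~Motzkin, ``A problem of arrangements,''
\emph{Duke Math. J.}, vol.~14, 1947.

\bibitem{VB} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel
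communication,'' in \emph{Proc. STOC}, 1981, pp.~263--277.

\bibitem{ACG} N.~Alon, F.~R.~K. Chung, and R.~L. Graham, ``Routing
permutations on graphs via matchings,'' \emph{SIAM J. Discrete Math.}, vol.~7,
pp.~513--530, 1994.

\bibitem{Oler} N.~Oler, ``An inequality in the geometry of numbers,''
\emph{Acta Math.}, vol.~105, pp.~19--48, 1961.

\bibitem{COS} R.~Cole, K.~Ost, and S.~Schirra, ``Edge-coloring bipartite
multigraphs in $O(E\log D)$ time,'' \emph{Combinatorica}, vol.~21, pp.~5--12,
2001.
\end{thebibliography}
\end{document}
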